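# Knapsack Problems with Priced Digits

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a branch-and-price algorithm for cutting stock branches on the binary digits of the pattern variables, its subproblem becomes a multiple-class knapsack problem in which each digit has its own profit. Before branching, the subproblem is polynomial for any fixed number $n$ of classes. We show that with priced digits it is NP-hard for two classes, of weights $2^q-1$ and $1$, even without setups.

The relevant parameter is $\omega$, the largest odd part of a class weight once the common divisor is removed. For capacity $W$, a recursion on carries takes $O(n^2\omega\log W)$ operations, and $4^n$ times as many with setups and class bounds. We give three limits on improving the factor $\omega$. For every vector of class weights with $\omega>1$ and every sufficiently large capacity, $(\max,+)$ dynamic programs need $\Omega(\omega\log W/\log^2(n\omega))$ operations. For the two weights above and a suitable capacity with $q^{O(1)}$ digits, linear formulations of the convex hull need $\omega^{1-o(1)}$ inequalities. Exact filling with forbidden digits can be decided in time $\omega^{1-\varepsilon}(n\log W)^{O(1)}$, for some $\varepsilon>0$, if and only if the Primal Pathwidth SETH is false.

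**Keywords:** Knapsack problem, binary expansion, branch-and-price, dynamic programming, extended formulation.

The Digit-priced Knapsack problem with Setups (DKS) has a capacity $W$ and $n$ classes. Class $i$ has a weight $w_i$ with $1\le w_i\le W$, a setup cost $f_i$, a setup weight $s_i$, and bounds $a_i\le b_i$. Weights, bounds and capacity are non-negative integers. The class holds one item $(i,j)$ for each $j\ge0$ with $2^jw_i\le W$, and the variables $x_{ij}$ are the binary digits of $x_i=\sum_j2^jx_{ij}$. The model is

$$
[\mathrm{DKS}]\qquad
\begin{aligned}
\max\ &\sum_{i,j}p_{ij}x_{ij}-\sum_i f_iy_i\\
\text{s.t. }&\sum_i(w_ix_i+s_iy_i)\le W,\\
&a_iy_i\le x_i\le b_iy_i,\qquad x_{ij},y_i\in\{0,1\}\qquad\forall i,j.
\end{aligned}
$$

We write $p_{ij}=2^jp_i+\pi_{ij}$ and call $\pi_{ij}$ the *price* of digit $(i,j)$. The number of binary digits of $W$ is denoted by $L$.

Two special cases will be used. Model DK has neither setups nor class bounds. A solution of DK of weight exactly $W$ is an *exact filling*. Problem EF asks for an exact filling that avoids a given set of *forbidden* items. Equivalently, it asks whether DK has value $W$ when $p_i=w_i$, forbidden digits have price $-1$, and the other digits have price $0$.

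Model DKS is the case of model MBKS of Michel, Perrot and Vanderbeck [16] that arises in cutting stock. There, $p_i$ is the dual value of a demand constraint, and $\pi_{ij}$ comes from a branching constraint on the number of patterns that use digit $(i,j)$ [20, 21]. The recursions of [16] take $O(nLW)$ operations without class bounds and $O(nW\max_i b_i)$ with them. Measured by the capacity, DK thus costs no more than a binary-expanded integer knapsack problem.

However, the integer knapsack problem is also polynomial for two variables [5], and for any fixed number of variables [14]. The same holds after setups and bounds are added, since they only double the dimension. *Does polynomial solvability for a fixed number of classes survive the pricing of digits?* To our knowledge, this question has not been raised.

Several neighboring cases are known. With one class the weights are divisible, and the knapsack problem with divisible weights is polynomial [22]. Hardness for unions of superincreasing sequences goes back, as far as we know, to Shamir [19]. In that setting each weight is chosen separately, whereas two numbers determine all the weights of a two-class instance. Likewise, the known knapsack polytopes without compact formulations [18, 24] use separately designed weights. Bryant [3] proved that multiplication needs large ordered decision diagrams, but there both factors are inputs, so the proof can choose the multiplier.

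We answer the question negatively and measure the loss. Write

$$w_i=g\,2^{e_i}v_i,\qquad g\text{ and the }v_i\text{ odd},\qquad \gcd(v_1,\dots,v_n)=1,\qquad \omega=\max_i v_i .$$

Section 1 adapts the carry automaton for linear constraints [1, 2] to obtain a recursion that is linear in $\omega$ and $L$. The main contributions are the lower bounds.

- Section 2 shows that two classes, of weights $2^{\kappa+3}-1$ and $1$, simulate any straight-line nondeterministic computation on $\kappa$ bits. This gives NP-hardness, an equivalence with the Primal Pathwidth SETH, and a nearly tight bound on linear formulations. A second construction embeds any bounded integer program in two classes, with one priced digit per inequality.
- Section 3 treats *every* weight vector with $\omega>1$. For fixed $n$ and large $W$, the recursion for DK is optimal among $(\max,+)$ dynamic programs, up to a factor $O(\log^2\omega)$.
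- Section 4 accounts for the factor $4^n$ due to setups and class bounds, by a reduction from satisfiability.

## 1 Dynamic programming recursion for model DKS

Consider DK first. After division by $g$, the capacity is $C=\lfloor W/g\rfloor$, with binary digits $C_t$. Item $(i,j)$ has weight $v_i2^t$, where $t=e_i+j$ is its *level*. Let $S_t$ be the weight of the selected items of level below $t$, and let $\sigma_t$ be the sum of the $v_i$ over the selected items of level $t$. The carry

$$c_t=\left\lceil\frac{S_t-(C\bmod 2^t)}{2^t}\right\rceil$$

satisfies

$$c_0=0,\qquad c_{t+1}=\left\lceil\frac{c_t+\sigma_t-C_t}{2}\right\rceil,\qquad 0\le c_t\le n\omega. \tag{1}$$

A selection is feasible if and only if $c_L=0$.

Decide the items of each level one at a time, keeping as the state the carry plus the part of $\sigma_t$ already chosen. There are $O(nL)$ stages, each with at most $2n\omega+1$ states. Hence DK is a longest path problem in an acyclic network with $O(n^2\omega L)$ arcs. Unit flows in this network give an extended formulation, as in [15].

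For DKS, enumerate $y$ and subtract the setup weights from $W$. We may assume $b_i\le W/w_i$. For each class that is set up, after $j$ of its digits have been decided, record the truth values of

$$x_i\bmod2^j\ge a_i\bmod2^j\qquad\text{and}\qquad x_i\bmod2^j\le b_i\bmod2^j .$$

These can be updated from the next digit, and both must be true at the end. Two thresholds cut a line into at most three intervals, so at most three pairs of truth values occur at a given stage. Since $\sum_y3^{y_1+\dots+y_n}=4^n$, we obtain the following bounds. They exclude the polynomial-time computation of the $v_i$ and $C$.

**Proposition 1** *Model DK can be solved in $O(n^2\omega L)$ operations, and the convex hull of its solutions has an extended formulation of that size. Model DKS can be solved in $O(4^nn^2\omega L)$ operations. With upper bounds only and no setups, $4^n$ can be replaced by $2^n$.*

In terms of the capacity alone, this gives a sublinear bound.

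**Observation 1** *For fixed $n$, DKS can be solved in $O(W^{1-2^{1-n}}L)$ operations. For two classes this is $O(\sqrt W\log W)$.*

Indeed, assume $w_1\ge\dots\ge w_n$ and put $K=W^{2^{1-n}}$. Let $r$ be the least index in $\{0,\dots,n-2\}$ with $W/w_{r+1}\ge K^{2^r}$, or let $r=n-1$ if there is none. The first $r$ classes have $O(K^{2^r-1})$ joint values, which we enumerate. The remaining classes have parameter $\omega\le W/K^{2^r}$. For $r=n-1$, this holds because a single class has $\omega=1$. The total is $O(LW/K)$.

## 2 The knapsack problem with two classes

### 2.1 Characterization of exact fillings

We store the history of a computation in the digits of $x_1$, and compare consecutive states by multiplying by the base. This device is familiar from Jones and Matiyasevich [7], who use a system of equations and masking relations. Here only one equation in two unknowns is available, and its coefficient must stay within a constant factor of the number of states.

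Consider a register that holds an integer in $[0,2^h)$, initially $r_{-1}=0$, and a list of instructions indexed by $t=0,\dots,T-1$. Instruction $t$ sets

$$r_t=r_{t-1}+m_t-c_t, \tag{2}$$

with $c_t$ and $m_t$ as in Table 1. A *run* is a choice of the $m_t$ such that all $r_t$ lie in $[0,2^h)$, all tests succeed, and $r_{T-1}=0$.

Table 1: Register instructions, for $0\le j<h$

| instruction | $c_t$ | $m_t$ | effect |
|---|---|---|---|
| add($j$) | $-2^j$ | $0$ | add $2^j$ |
| plus($j$) | $0$ | $0$ or $2^j$ | optionally add $2^j$ |
| minus($j$) | $2^j$ | $0$ or $2^j$ | optionally subtract $2^j$ |
| zero($j$) | $0$ | $0$ | test that digit $j$ of $r_t$ is $0$ |

Put $q=h+1$ and $Q=2^q$, and define

$$w_1=Q-1,\qquad w_2=1,\qquad W=\sum_tc_tQ^t .$$

In our lists the last nonzero $c_t$ will be positive. If its index is $t^*$, then $W>Q^{t^*}/2$, because $|c_t|\le Q/4$ for all $t$.

For $t<T$ and $j<h$, allow item $(1,qt+j)$ unless instruction $t$ is zero($j$). Allow item $(2,qt+j)$ when instruction $t$ is plus($j$) or minus($j$). Forbid all other items.

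**Observation 2** *The solutions of this EF instance are exactly the pairs $x_1=\sum_tr_tQ^t$, $x_2=\sum_tm_tQ^t$ given by runs.*

Indeed, a selection of allowed items has this form, with each $r_t$ in range, all tests satisfied, and each $m_t$ as in Table 1. Moreover,

$$w_1x_1+x_2-W=r_{T-1}Q^T+\sum_{t<T}(r_{t-1}+m_t-c_t-r_t)\,Q^t. \tag{3}$$

Every coefficient on the right has absolute value less than $Q$. If the sum vanishes, its lowest nonzero coefficient would have to be a multiple of $Q$. So the sum vanishes if and only if all coefficients do, which means that (2) holds and $r_{T-1}=0$.

Call a digit *blank* if it is zero in every partial run at the moment considered. Table 2 builds five operations from the instructions. Each leaves the other digits unchanged.

Table 2: Operations on digits

| operation | blank digit needed | instructions |
|---|---|---|
| guess digit $j$ | $j$ | plus($j$) |
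| erase digit $j$ | none | minus($j$), zero($j$) |
| move digit $j$ to $j+1$ | $j+1$ | plus($j$), zero($j$) |
| move digit $j+1$ to $j$ | $j$ | minus($j$), zero($j+1$) |
| check that digits $j,j+1,j+2$ form a number in $G\subseteq\{0,\dots,7\}$ | $j+3$ | for $u=7,6,\dots,0$: add($j$); zero($j+3$) if $u\notin G$; erase digit $j+3$ |

In an erasure or a move, the optional step is forced. If the tested digit is $1$, the step must be taken, and it has the stated effect. If the tested digit is $0$, taking the step turns it into $1$ or makes the register negative.

In a check, the three digits are incremented eight times modulo $8$, so they end with their initial value. They overflow into digit $j+3$ exactly once, in the round whose label $u$ is that value. The tests therefore succeed exactly when this value is in $G$.

A *Boolean program* has $\kappa\ge3$ one-bit cells, initially zero, and a list of $S\ge 1$ statements of two kinds. A *guess* overwrites a cell with an arbitrary bit. A *requirement* imposes a predicate on three cells. An *execution* is a sequence of guessed bits that meets all requirements.

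**Proposition 2** *From a Boolean program one can construct, in polynomial time, an EF instance with $w_1=2^{\kappa+3}-1$, $w_2=1$ and $L=O(\kappa^3S)$ whose solutions are in bijection with the executions. Each guessed bit equals a specified variable $x_{1j}$.*

**Proof:** Take $h=\kappa+2$. Keep the contents of the cells as a list in the lowest digits of the register, in an order known at construction time. The higher digits are blank. The list may temporarily have $\kappa+1$ entries, which still leaves one blank digit.

With $O(\kappa)$ moves we can open or close a gap anywhere in the list. Hence we can insert a guessed bit, delete an entry, or check a predicate on three consecutive entries, each with $O(\kappa)$ instructions.

To exchange adjacent entries $\alpha,\beta$, insert a guessed bit $\gamma$ after them, check that $\gamma=\alpha$, and delete $\alpha$. The check forces the guess. With $O(\kappa)$ exchanges, any three cells become consecutive, so a requirement takes $O(\kappa^2)$ instructions. A guess statement erases a digit and guesses it again. After the last statement, erase all digits.

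The only choices that are not forced are the guesses of the program. Observation 2 now applies, with $q=\kappa+3$ and $T=O(\kappa^2S)$. ∎

### 2.2 Complexity of the two-class problem

A 3-SAT formula is a Boolean program with one cell per variable and one requirement per clause. This settles our question.

**Proposition 3** *EF is NP-complete, and DK is NP-hard, for two classes of weights $2^q-1$ and $1$, where $q$ is part of the input.*

Since Proposition 2 loses only three bits, it also locates the exponent of $\omega$. The Primal Pathwidth SETH of Lampis [13] states that, for every $\varepsilon>0$, no algorithm solves 3-SAT in time $(2-\varepsilon)^{\mathrm{pw}}|\varphi|^{O(1)}$, given a formula $\varphi$ and a path decomposition of width pw of its primal graph. The equivalence below is unconditional. In particular, it does not depend on the Exponential Time Hypothesis, whose refutation was recently announced [17].

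**Proposition 4** *The following statements are equivalent.*

*(i) For some $\varepsilon>0$, EF with two classes of weights $2^q-1$ and $1$ can be decided in time $\omega^{1-\varepsilon}L^{O(1)}$.*

*(ii) For some $\varepsilon>0$, EF with arbitrary classes can be decided in time $\omega^{1-\varepsilon}(nL)^{O(1)}$.*

*(iii) The Primal Pathwidth SETH is false.*

**Proof:** Clearly (ii) implies (i).

Assume (i), and traverse the bags of a path decomposition with $\max\{3,\mathrm{pw}+1\}$ cells. When a variable enters, guess it in a cell that is not in use. Each clause lies in some bag, where it is imposed by a requirement. Proposition 2 gives an instance of polynomial length with $\omega=O(2^{\mathrm{pw}})$, and (iii) follows.

Assume (iii). We encode the carry recursion as a formula, as is done for the partial sums of Subset Sum in [13]. If $g$ does not divide $W$, there is no exact filling. Otherwise, write a program that stores the carry in binary. At level $t$, for each allowed item, it guesses $x_{ij}$ and adds $v_ix_{ij}$ bit by bit. It then requires the lowest bit to equal $C_t$ and shifts the number down. At the end it requires the carry to be zero.

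A Boolean assignment is made by guessing a spare cell, requiring it to have the right value, and copying it back in the same way. The program therefore has $\kappa=\log_2(n\omega)+O(1)$ cells and polynomial length.

Introduce a variable for the initial content of each cell and for each guess. The initial values and the requirements give clauses of size at most three. The successive contents of the cells form a path decomposition of width $\kappa-1$. Applying the algorithm from (iii) proves (ii). ∎

### 2.3 Linear reformulations

The network of Section 1 describes the two-class polytope with $O(\omega L)$ inequalities. The exponent of $\omega$ cannot be lowered.

**Proposition 5** *For every $q\ge8$ there is a capacity with $L=q^{O(1)}$ such that, for the class weights $\omega=2^q-1$ and $1$, every linear extended formulation of the convex hull of the solutions $(x_{ij})$ of DK has at least $\omega^{1-O(\log\log q/\log q)}$ inequalities.*

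**Proof:** We use the inequalities of Fiorini et al. [4], and extend the induction of Kaibel and Weltge [10] to a large alphabet. Put $B=\lfloor\log_2q\rfloor$, $M=2^B$ and $K=\lfloor(q-5)/B\rfloor$.

A program with $q-3$ cells guesses numbers $\xi_1,\dots,\xi_K\in\{0,\dots,M-1\}$. For all $i,i',u,u'$, it then computes the truth value of "$\xi_i=u$ and $\xi_{i'}=u'$". This is a conjunction of at most $2B$ literals, and it is evaluated by guesses and requirements in two spare cells, used alternately. The program has length $q^{O(1)}$.

The solutions given by Proposition 2 are the vertices of a face of the DK polytope. There is one vertex for each $\xi$, and the computed truth values are among its coordinates.

For a tuple $A=(A_1,\dots,A_K)$ of subsets of $\{0,\dots,M-1\}$, let $N(\xi,A)=|\{i:\xi_i\in A_i\}|$. Then $(N(\xi,A)-1)^2$ is an affine function of those coordinates, and it is non-negative on the face. By the factorization theorem of Yannakakis [23], a formulation with $R$ inequalities expresses the matrix of these values as a sum of at most $R+1$ non-negative matrices of rank one.

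Call a set of pairs $(\xi,A)$ with $N(\xi,A)=0$ *valid* if $N(\xi,A')\ne1$ for any two of its members $(\xi,A)$ and $(\xi',A')$. The supports of the rank-one matrices show that $R+1$ valid sets cover all $(M2^{M-1})^K$ pairs with $N=0$. Let $\rho_K$ be the largest size of a valid set, so that $\rho_0=1$. We claim that

$$\rho_K\le(2B+1)\,2^{M-1}\rho_{K-1}. \tag{4}$$

Fix a valid set. Write each member as a prefix $\theta$, made of its first $K-1$ components, followed by $(u,Z)=(\xi_K,A_K)$. For fixed $u$, the prefixes that occur with $u$ form a valid set, because the last component contributes nothing to $N$ between two such members. The same holds for fixed $Z$.

Let $U(\theta)$ be the set of values $u$ that occur with $\theta$. Every $Z$ that occurs with $\theta$ is disjoint from $U(\theta)$, since otherwise two members with prefix $\theta$ would give $N=1$. We now count two kinds of members.

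- Counting by $Z$, at most $2^MB\rho_{K-1}$ members have $|U(\theta)|\le B$.
- Counting by $u$, at most $M2^{M-B-1}\rho_{K-1}=2^{M-1}\rho_{K-1}$ members have $|U(\theta)|>B$.

This proves (4). Hence $R+1\ge(M/(2B+1))^K=2^{q(1-O(\log\log q/\log q))}$. ∎

### 2.4 The case of few priced digits

At depth $k$ of the branch-and-price tree, at most $k$ digits have a nonzero price. Each can be extracted with an integer variable $z$ and the constraint

$$0\le x_i-2^{j+1}z-2^jx_{ij}\le2^j-1. \tag{5}$$

Thus DKS is a bounded integer program with $O(n+k)$ variables and inequalities, and it is polynomial for fixed $n+k$ [14]. Conversely, two classes capture all integer programs of comparable size. The construction uses Kronecker substitution. As in simultaneous Diophantine approximation [12], it imposes many modular conditions on one integer.

**Proposition 6** *The feasibility of $\mu$ linear inequalities with integer data, in variables $z\in\{0,\dots,U-1\}^\nu$ with $U$ given in binary, reduces in polynomial time to EF with two classes and $k=\mu+2\nu$ forbidden items. Hence two-class EF can be decided in time $2^{O(k)}L^{O(1)}$ if and only if such systems can be decided in time $2^{O(\mu+\nu)}$ times a polynomial.*

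**Proof:** We first express the system by $k$ conditions of the form

$$(\gamma-\alpha x)\bmod2^{j+1}<2^j \tag{6}$$

on one integer $x\in[0,X)$.

Let $\Gamma\ge\|a\|_1U+|\beta|$ for every inequality $a\cdot z\le\beta$. Take a power of two $M\ge4(U+\Gamma)$, put $X=M^\nu$, and write $x=\sum_{i=0}^{\nu-1}z_iM^i$ in base $M$. The bound $z_i<U$ is equivalent to the two conditions

$$x\bmod M^{i+1}<M^{i+1}/2,\qquad (UM^i-1-x)\bmod M^{i+1}<M^{i+1}/2 .$$

For an inequality $a\cdot z\le\beta$, take $\alpha=\sum_ia_iM^{\nu-1-i}$ and $\gamma=\beta M^{\nu-1}+\lfloor M^{\nu-1}/2\rfloor$. Under the bounds on $z$, the coefficients of $\alpha x$ as a polynomial in $M$ are at most $\Gamma$ in absolute value, and that of $M^{\nu-1}$ is $a\cdot z$. Therefore

$$\gamma-\alpha x\equiv(\beta-a\cdot z)M^{\nu-1}+\delta\pmod{M^\nu},\qquad0\le\delta<M^{\nu-1}.$$

Since $|\beta-a\cdot z|\le M/4$, the residue is below $M^\nu/2$ if and only if $a\cdot z\le\beta$.

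Number the conditions as $(\alpha_t,\gamma_t,j_t)$ for $t=0,\dots,k-1$. By adding multiples of the modulus, we may assume $\alpha_t\ge0$ and $\gamma_t\ge\alpha_tX$. Choose $\Lambda$ with $\Lambda>j_t$ and $2^\Lambda>\gamma_t$ for all $t$, and set

$$w_1=2^{k\Lambda}+\sum_t\alpha_t2^{t\Lambda},\qquad w_2=1,\qquad W=(X-1)2^{k\Lambda}+\sum_t\gamma_t2^{t\Lambda}.$$

An exact filling has

$$x_2=(X-1-x_1)2^{k\Lambda}+\sum_t(\gamma_t-\alpha_tx_1)2^{t\Lambda}.$$

This is negative if $x_1\ge X$. If $x_1<X$, each $\gamma_t-\alpha_tx_1$ lies in $[0,2^\Lambda)$. Forbidding item $(2,t\Lambda+j_t)$ then imposes condition $t$ on $x=x_1$. This proves the reduction, and (5) gives the reverse one. ∎

## 3 Extension to arbitrary class weights

The weights of Section 2 were chosen for the purpose. We now show that, for dynamic programming, the factor $\omega$ is needed whatever the weights are.

A *$(\max,+)$ circuit* for DK has the profits $p_{ij}$ and real constants as inputs. Each gate takes the maximum or the sum of two earlier values, and the output must be the optimum for all $p\ge0$. The circuit may depend on the weights and the capacity in any way. This is the usual model of pure dynamic programming [6, 8]. It includes the recursion of Section 1 and the recursions of [16] applied to DK.

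Put

$$e=\max_ie_i,\qquad \ell=\left\lfloor\log_2\frac{W}{g2^e}\right\rfloor,\qquad d=\lceil\log_2(12n\omega)\rceil .$$

For odd weights with greatest common divisor $1$, we have $\ell=L-1$.

**Proposition 7** *For all class weights with $\omega>1$, and every capacity with $\ell\ge400d^2$, a $(\max,+)$ circuit for DK has at least $\omega\ell/(1000d^2)$ gates.*

Setting the profits of the items of level below $e$ to zero leaves a circuit for the weights $v_i$ and the capacity $\lfloor W/(g2^e)\rfloor$. Since these weights have greatest common divisor $1$ and $\omega>1$, they are not all equal. For the proof we may therefore make

**Assumption 1** *(**without loss of generality**) $w_i=v_i$ for all $i$, and $v_1=\omega>v_2$.*

### 3.1 Properties of random exact fillings

*Column $j$* consists of the items $(1,j),\dots,(n,j)$. Let $H=d\lfloor\ell/d\rfloor-2d$, and call the items of columns $0,\dots,H-1$ *low*.

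Choose the low digits of classes $2,\dots,n$ independently and uniformly. Determine those of class 1 by $\sum_iv_ix_i\equiv W\pmod{2^H}$. All $v_i$ are odd. Hence, given the earlier columns, each low column is uniform among the 0-1 vectors of a prescribed parity.

The remaining capacity is $2^H$ times an integer that is at least $2^{2d}-n\omega\ge\omega^2$. Such an integer is a non-negative integer combination of the $v_i$, because every residue modulo $\omega$ is that of a sum of fewer than $\omega$ of them, with repetition. Complete the low digits to an exact filling $x$ by any fixed rule.

**Observation 3** *Let $(A,B)$ be a partition of the items in which each side has at least $13nd^2$ low items. For every $\alpha$, the items of $x$ in $A$ have total weight $\alpha$ with probability at most $2/\omega$.*

**Proof:** The statement is symmetric in the two sides, since the weight in $B$ is then $W-\alpha$. Let $A_j$ be the weight of the selected items of $A$ in columns $0,\dots,j$.

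Call a low column $j$ *critical* in either of two cases: it meets both sides, or it lies in one side while column $j+1$ is low and lies in the other. Cut the low columns into blocks of $d$ consecutive columns.

*Case 1: fewer than $13d$ blocks contain a critical column.* These blocks hold fewer than $13nd^2$ items, and each other block lies within one side. So each side contains a whole block. By symmetry, suppose that a block of $A$ starts at column $s$ and a block of $B$ starts at column $t>s$.

If the weight in $A$ is $\alpha$, then $A_{t-1}\equiv\alpha\pmod{2^{t+d}}$. Since $0\le A_{t-1}<n\omega2^t\le2^{t+d}$, this determines $A_{t-1}$ as an integer, and hence modulo $\omega$.

Class 1 contributes nothing modulo $\omega$. Condition on the low digits of classes $2,\dots,n$ outside the block that starts at $s$. The event then prescribes the residue of $2^s\sum_{i\ge2}v_iz_i$ modulo $\omega$, where the $z_i$ are independent and uniform in $[0,2^d)$.

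If the $z_i$ were uniform modulo $\omega$, this residue would be uniform, because $\omega$ is odd and $\gcd(\omega,v_2,\dots,v_n)=1$. Each residue of $z_i$ has probability at most $(1+\omega2^{-d})/\omega$. The event thus has probability at most $(1+\frac1{12n})^n/\omega\le2/\omega$.

*Case 2: at least $13d$ blocks contain a critical column.* Discard the first block, and keep either the even or the odd blocks. In this way we can select $6d$ critical columns, all of index at least $d$ and pairwise more than $d$ apart. For each selected $j$ we give a necessary condition $E_j$, depending only on columns $0,\dots,j$, such that

$$\Pr[E_j\mid\text{the columns below }j-d]\le7/8. \tag{7}$$

Successive conditioning then bounds the probability by $(7/8)^{6d}\le2^{-d}\le1/\omega$.

If column $j$ meets both sides, let $E_j$ be $A_j\equiv\alpha\pmod{2^{j+1}}$. Given the earlier columns, this allows at most one parity for the number of items selected in a nonempty proper part of column $j$. So $E_j$ has probability at most $1/2$.

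Otherwise suppose that column $j$ lies in $A$ and column $j+1$ lies in $B$. The opposite case is treated with $B$ and $W-\alpha$. Let $E_j$ be $A_j\equiv\alpha\pmod{2^{j+2}}$.

Condition also on the low digits of classes $3,\dots,n$. Let $X_1$ and $X_2$ be the numbers formed by digits $j-d,\dots,j$ of classes 1 and 2. The pair is uniform among the solutions of a congruence $v_1X_1+v_2X_2\equiv\text{const}\pmod{2^{d+1}}$. Write $v_1/v_2=u/v$ in lowest terms, so that $u\ge3$ and $u,v$ are odd. Then

$$X_1\equiv X_1^0+vz,\qquad X_2\equiv X_2^0-uz\pmod{2^{d+1}},$$

with constants $X_1^0,X_2^0$ and $z$ uniform.

Let $\chi$ be the function of period 1 that equals $1$ on $[0,\frac12)$ and $-1$ on $[\frac12,1)$. For suitable constants $\phi_1,\phi_2$,

$$(-1)^{x_{1j}+x_{2j}}=F(z/2^{d+1}),\qquad F(\theta)=\chi(\phi_1+v\theta)\,\chi(\phi_2-u\theta).$$

Average $F$ over the $u$ shifts of $\theta$ by multiples of $1/u$. The second factor does not change. The first is sampled at $u$ equally spaced points, so its average is $\pm1/u$. Hence $|\int_0^1F|\le1/3$.

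The function $F$ has at most $2(u+v)\le4\omega$ discontinuities per period. Its mean over the points $z/2^{d+1}$ therefore differs from the integral by at most $8\omega/2^{d+1}\le1/6$. This mean is at most $1/2$ in absolute value, so each parity of $x_{1j}+x_{2j}$ has probability at least $1/4$.

Under our conditioning, that parity is determined by the columns below $j$. Given these columns, the two pairs $(x_{1j},x_{2j})$ of that parity are equally likely.

- If $v_1\equiv v_2\pmod4$, the weights of $(0,0)$ and $(1,1)$ differ by $2^j(v_1+v_2)\equiv2^{j+1}\pmod{2^{j+2}}$.
- Otherwise, the weights of $(1,0)$ and $(0,1)$ differ by $2^j(v_1-v_2)\equiv2^{j+1}\pmod{2^{j+2}}$.

So, for one of the two parities, at most one pair satisfies $E_j$. Thus $E_j$ fails with probability at least $1/8$, which proves (7). ∎

### 3.2 Lower bound for dynamic programs

**Proof of Proposition 7:** We follow the standard decomposition method [6, 9]. Scaling $p$ to infinity shows that all constants can be replaced by zero.

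A *derivation* at a gate is a tree obtained by following one argument of each maximum and both arguments of each sum. It produces the vector that counts the inputs $p_{ij}$ at its leaves. The gate computes the maximum of $b\cdot p$ over the vectors $b$ so produced.

Three choices of $p$ describe the vectors produced at the output. Unit vectors show that they are 0-1. Taking $p=b$ shows that each such $b$ is contained in a feasible selection, and so is feasible. Taking $p=x$ for an exact filling $x$ shows that some produced $b$ contains $x$, and then $b=x$.

For a gate $\gamma$, let $A_\gamma$ be the set of items that occur in vectors produced at $\gamma$. Suppose that a derivation of an exact filling $x$ has a node at $\gamma$ whose subtree produces $b$. This subtree can be replaced by any other derivation at $\gamma$, and the result must be 0-1 and feasible. It follows that $x-b$ has no item in $A_\gamma$, and that $b$ has the largest weight among the vectors produced at $\gamma$. Hence the weight of $x$ in $A_\gamma$ depends only on $\gamma$.

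Put $\tau=13nd^2$. Call $\gamma$ *balanced* if $A_\gamma$ and its complement each have at least $\tau$ low items. Fix a derivation of every exact filling. By Observation 3, a balanced gate occurs in the derivation of our random $x$ with probability at most $2/\omega$.

With probability at least $1/2$, the filling $x$ has at least $(n-1)H/2\ge nH/4$ low items. In that event, mark the corresponding leaves. While at least $3\tau$ marks remain, pick a deepest node with at least $\tau$ marks below it, and remove these marks.

Each step removes fewer than $2\tau$ marks. The picked node has at least $\tau$ low items inside its subtree and at least $\tau$ outside, so its gate is balanced. Different picked nodes have different gates. For nested nodes this follows from acyclicity. For disjoint nodes at the same gate, copying one subtree over the other would produce an entry larger than 1.

The expected number of balanced gates in the derivation of $x$ is therefore at least

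$$\frac12\cdot\frac{nH/4-3\tau}{2\tau}=\frac{H}{208d^2}-\frac34\ge\frac{H}{416d^2},$$

where we used $H\ge\ell-3d\ge0.99\ell\ge312d^2$. The circuit thus has at least $\omega H/(832d^2)\ge\omega\ell/(1000d^2)$ gates. ∎

## 4 Extension to setups and class bounds

For bounded $\omega$, model DK is polynomial for any number of classes. For DKS, Proposition 1 uses four states per class: one when the class is not set up, and three when it is. We show that these states can store two bits, which the register of Section 2 can read repeatedly.

**Proposition 8** *Satisfiability of a CNF formula with $2n+\nu$ variables, and clauses of any length, reduces in polynomial time to DKS with $n+2$ classes. One class has weight $\omega=2^{\nu+8}-1$, the others have weight $1$, and $s_i=0$ and $f_i\ge0$ for all $i$. With upper bounds only and no setups, the same holds for formulas with $n+\nu$ variables.*

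**Proof:** Classes 1 and 2 simulate a program with $\nu+5$ cells, as in Proposition 2. They have no setup cost and no effective bounds, and their forbidden digits have price $-1$. We take $p_i=w_i$ for every class.

Each further class $i$ will have a state $\sigma_i\in\{0,1,2,3\}$. For $\tau\in\{1,2,3\}$, we add to the program a statement that *reads* the truth value $[\sigma_i\ge\tau]$ into a cell. It is simulated like a guess, except that the term $m_t$ of its instruction plus($j$) is supplied by item $(i,qt+j)$. Item $(2,qt+j)$ is forbidden.

The state encodes the two Boolean variables $[\sigma_i\ge2]$ and $[\sigma_i\ge1]\oplus[\sigma_i\ge3]$, where $\oplus$ is exclusive or. The other $\nu$ variables are guessed once and kept in cells. The program checks each clause literal by literal. It uses two cells for reading, one for their exclusive or, and two for the running disjunction. It ends with a read of type $\tau=1$ from every further class.

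After the register has been erased, append for each further class $i$ an instruction $t_i$ with $c_{t_i}=0$, followed by the erasure of digits 0 and 1. The term $m_{t_i}$ will be $\lfloor x_i/Q^{t_i}\rfloor\in\{0,1,2\}$.

Fix such a class and put $\Lambda=qt_i$. Let $J_\tau$ be the set of its digit positions used by reads of type $\tau$. Put $D_\tau=\sum_{j\in J_\tau}2^j$ and $P=D_1+D_2$, and set

$$a_i=P+D_3,\qquad b_i=2^{\Lambda+1}+D_1,\qquad f_i=P-D_3 .$$

The final read ensures $D_1>D_3$, so $f_i\ge0$. For $j<\Lambda$, set $\pi_{ij}=2^j$ if $j\in J_1\cup J_2$, and $\pi_{ij}=-2^j$ otherwise. Set $\pi_{i\Lambda}=-D_3$ and $\pi_{i,\Lambda+1}=D_2-D_3$.

Write $x_i=\lambda2^\Lambda+z$ with $0\le z<2^\Lambda$. The prices of the digits of $z$ sum to $P-(z\oplus P)$, where $\oplus$ now acts digit by digit. The possibilities are as follows.

| case | restriction | prices minus setup cost | zero exactly when | $\sigma_i$ |
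|---|---|---|---|---|
| $y_i=0$ | $x_i=0$ | $0$ | always | 0 |
| $y_i=1,\ \lambda=2$ | $z\le P-D_2$ | $D_2-(z\oplus P)$ | $z=D_1$ | 1 |
| $y_i=1,\ \lambda=1$ | none | $-(z\oplus P)$ | $z=D_1+D_2$ | 2 |
| $y_i=1,\ \lambda=0$ | $z\ge P+D_3$ | $D_3-(z\oplus P)$ | $z=D_1+D_2+D_3$ | 3 |

Since $z\oplus P\ge|z-P|$, the third column is never positive, and it vanishes only as indicated. The objective therefore reaches $W$ if and only if the filling is exact, no forbidden item is used, and each further class is in one of the four states.

In state $\sigma_i$, the digits in $J_\tau$ equal $[\sigma_i\ge\tau]$, and all other digits below $\Lambda$ are zero. Identity (3) then applies with $x_2+\dots+x_{n+2}$ in place of $x_2$. So the value is $W$ if and only if the formula is satisfiable.

For the last statement, use one type of read, with position set $J$ and $D=\sum_{j\in J}2^j$. Set $b_i=2^\Lambda$. Give price $2^j$ to each $j\in J$, price $-2^j$ to the other $j<\Lambda$, and price $D$ to digit $\Lambda$. The prices sum to at most $D$, with equality only for $x_i=D$ and $x_i=2^\Lambda$. All reads return 1 in the first case and 0 in the second. The same argument applies, with the target value increased by $D$ for each class. ∎

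Taking $\nu=0$ shows that class upper bounds alone make the problem NP-hard, even with class weights in $\{1,255\}$. Moreover, an algorithm for DKS running in time $(4^n\omega)^{1-\varepsilon}$ times a polynomial would solve CNF-SAT with $N$ variables and unrestricted clauses in time $2^{(1-\varepsilon)N}$ times a polynomial. The existence of such a satisfiability algorithm is listed as unresolved in [11].

## 5 Conclusion

For a fixed number of classes, setups and bounds preserve polynomial solvability, but prices on digits destroy it as soon as there are two classes, unless P = NP. For fixed $n$, any class weights with $\omega>1$ and any sufficiently large capacity, the smallest $(\max,+)$ dynamic program for DK has size $\omega\log W$, up to a factor $O(\log^2\omega)$.

These are worst-case results over prices. We report no numerical tests, and we do not claim that a particular branching rule generates the hard prices. The bounds for general algorithms and for linear formulations use specific class weights, and only the bound for $(\max,+)$ circuits covers all of them. It remains open whether linear formulations need $\omega^{1-o(1)}$ inequalities for every pair of class weights, at some capacity with $(\log\omega)^{O(1)}$ digits beyond those of the weights.
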